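\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,mathtools,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\Wstar}{W^{\star}}
\newcommand{\nstar}{n^{\star}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{The Price of a Parameter:\\ When Is the Symmetry Budget All-or-Nothing?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tying weights amounts to deciding which directions of a target map to estimate and which to give up. \citet{mohammad2026} state that, for linear maps over a cyclic group $C_d$ with a generic symmetry defect, this decision is \emph{all-or-nothing}: outside a null set of parameters, the best subgroup is trivial or the whole group. They identify two estimators that in fact differ, and we settle the theorem for both. For \emph{projected} least squares we give a one-paragraph proof, with no expansion, remainder or exceptional set: every estimated direction has one price and every omitted direction has another. For \emph{constrained} least squares, a Fourier transform gives the risk exactly. The theorem follows for the risk through order $1/n$, which is the quantity the original proof treats, and for the exact risk whenever $|n-\nstar-d-1|\ge 4d/n$, where $\nstar=\sigma^2d(d-1)/\varepsilon^2$. This window cannot be replaced by a null set. Read literally, as a claim about the exact risk of constrained least squares, the theorem is \emph{false} for every composite $d\ge6$.
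\end{abstract}

\section{Introduction}

An equivariant layer saves parameters by refusing to learn the part of the target that breaks its symmetry \citep{cohen2016}. If that part is zero, the saving is pure gain \citep{elesedy2021}. Otherwise it must be weighed against approximation error \citep{petrache2023}, and one might expect a subgroup of intermediate size to strike the balance. The main theorem of \citet{mohammad2026} says that this does not happen when the defect points in a uniformly random direction. For the subgroups $C_k\le C_d$, it asserts that the finite-sample risk is affine in $1/k$ up to a quadratic correction and an $o(1/n)$ remainder, and that the minimizer is therefore $k=1$ or $k=d$, except possibly on the null set $n=\nstar$. Their proof, the only one we know, combines an orbit count, a second-order expansion of the normal equations, an average over the defect and a concavity argument. (The statement calls the correction convex; the proof correctly treats it as concave.)

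Two points need care. That proof drops the remainder before it compares architectures. Also, the estimator is defined as least squares within the equivariant class (their Section~2) and later identified with the projection of ordinary least squares onto that class (their Appendix~D). These are different estimators, so we treat each exactly.

\paragraph{Contributions.}
\begin{enumerate}[leftmargin=1.4em,itemsep=1pt,topsep=2pt]
\item A one-paragraph proof of the all-or-nothing theorem for the projected estimator. It holds at finite $n$, for all parameter values, and for arbitrary intermediate subspaces (Theorem~\ref{thm:proj}).
\item An exact formula for the risk of the constrained estimator, which replaces the expansion of the normal equations by ordinary regressions (Proposition~\ref{prop:risk}).
\item The all-or-nothing theorem for that estimator, everywhere for the first-order risk and outside a window of width $8d/n$ for the exact risk (Theorem~\ref{thm:con}). The phase boundary moves to $\nstar+d+1$ (Corollary~\ref{cor:boundary}).
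\item An open set of counterexamples inside the window (Proposition~\ref{prop:window}).
\end{enumerate}

Thus there is one reading of the original endpoint claim that we do not prove, and we show that it is false. The failure is numerically tiny and leaves the practical message intact. Our proofs use no result of \citet{mohammad2026}.

\section{Setup: one lattice, two estimators}

\paragraph{Architecture family.} Let $d\ge2$ and let $S$ be the cyclic shift on $\R^d$. For $k\mid d$ put $m=d/k$, and let $\V_k$ be the space of real $d\times d$ matrices commuting with $S^m$. Such a matrix is freely determined by its first $m$ rows, so $\dim\V_k=d^2/k$. Every $\V_k$ contains $\V_d$. Matrix norms and inner products are Frobenius, and $\Pi_\V$ is the orthogonal projection onto a subspace $\V$.

\paragraph{Data model.} With the $n$ samples as columns, we observe $X$ and
\[
Y=\Wstar X+\sigma\Xi,\qquad \Wstar=W_{\mathrm{eq}}+\varepsilon R .
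\]
Here $X,\Xi\in\R^{d\times n}$ have independent standard Gaussian entries and $W_{\mathrm{eq}}\in\V_d$ is fixed. The defect is \emph{generic}, meaning that $R$ is uniform on the unit sphere of $\V_d^\perp$. The matrices $X,\Xi,R$ are independent, and $\E$ averages over all three, as in the original theorem. By rotation invariance,
\begin{equation}\label{eq:iso}
\E\langle A,\Wstar\rangle^2=\tau^2\norm{A}^2\quad\text{for }A\in\V_d^\perp,
\qquad \tau^2\coloneqq\frac{\varepsilon^2}{d(d-1)} .
\end{equation}
We assume $n\ge d+2$, which includes the range $n\ge d^2/k+2$ of the original risk formula. We take $\varepsilon>0$ and set
\[
\nstar=\frac{\sigma^2}{\tau^2}=\frac{\sigma^2d(d-1)}{\varepsilon^2},\qquad t=\nstar+d+1-n .
\]
All risks below are linear in $(\tau^2,\sigma^2)$, so the case $\varepsilon=0$, where $k=d$ is optimal, follows by continuity.

\paragraph{Estimators.} The \emph{constrained} estimator is $\hat W_k=\arg\min_{W\in\V_k}\norm{Y-WX}^2$, with excess risk $\Risk_k=\E\norm{\hat W_k-\Wstar}^2$. The \emph{projected} estimator is $\Pi_{\V_k}\hat W_1$. Writing $Z^+=Z^*(ZZ^*)^{-1}$ for a matrix of full row rank, we have $\hat W_1=YX^+$.

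\paragraph{A Gaussian fact.} If $Z$ is an $m\times n$ standard Gaussian matrix and $n\ge m+2$, then
\begin{equation}\label{eq:wishart}
\E(ZZ^*)^{-1}=\frac{I}{n-m-1}\quad\text{(real entries)},\qquad
\E(ZZ^*)^{-1}=\frac{I}{n-m}\quad\text{(complex entries)},
\end{equation}
where complex entries are circular with $\E|z|^2=1$. This is the classical inverse Wishart mean. Off-diagonal entries average to zero, since we may flip the sign of a row. A diagonal entry is the reciprocal of the squared distance from one row to the span of the others, and that squared distance has law $\chi^2_{n-m+1}$ or $\mathrm{Gamma}(n-m+1,1)$ respectively. All other proofs are collected in Appendix~\ref{app:proofs}.

\section{Risk, collapse, and the exceptional window}

\begin{theorem}[All-or-nothing, projected estimator]\label{thm:proj}
For every subspace $\V$ of dimension $p$ with $\V_d\subseteq\V\subseteq\R^{d\times d}$,
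\begin{equation}\label{eq:proj}
\E\norm{\Pi_\V\hat W_1-\Wstar}^2
=\underbrace{p\,\frac{\sigma^2}{n-d-1}}_{\text{estimated directions}}
+\underbrace{(d^2-p)\,\tau^2}_{\text{omitted directions}} .
\end{equation}
For $\V=\V_k$ this is exactly affine in $1/k$. It is strictly decreasing in $k$ if $t>0$, strictly increasing if $t<0$, and constant if $t=0$. Over any set of subgroups the minimum is attained at the smallest or the largest, so an intermediate subgroup is never strictly optimal.
\end{theorem}

The proof simply adds up the error one coordinate at a time. Neither price depends on the direction, so it pays to estimate all the optional directions or none. The group enters only through the list of available dimensions.

For the constrained estimator, the omitted directions also act as noise on the estimated ones. In a Fourier basis the fit splits into $k$ ordinary regressions, and this extra noise can be read off.

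\begin{proposition}[Exact risk, constrained estimator]\label{prop:risk}
Let $r=\gcd(k,2)$ and $\eta=2(m+1)/(n+1)$. Then
\begin{equation}\label{eq:risk}
\frac{\Risk_k}{\tau^2}=d^2
+\underbrace{r\,m^2\,\frac{t}{n-m-1}}_{\text{real frequencies}}
+\underbrace{(k-r)\,m^2\,\frac{t-\eta}{n-m}}_{\text{complex frequencies}} .
\end{equation}
\end{proposition}

\begin{theorem}[All-or-nothing, constrained estimator]\label{thm:con}\leavevmode
\begin{enumerate}[label=(\alph*),itemsep=1pt,topsep=2pt]
\item Put $u=1/k$. For fixed $(d,\varepsilon,\sigma)$ we have $\Risk_k=\Risk^{(1)}_k+O(n^{-2})$, where
\begin{equation}\label{eq:first}
\Risk^{(1)}_k=\tau^2d^2(1-u)+\frac{\sigma^2d^2}{n}\,u
+\frac{\tau^2d^2}{n}\Bigl[(d+1)\,u(1-u)-(r-1)\,u^2\Bigr].
\end{equation}
For all parameter values, every minimizer of $\Risk^{(1)}_k$ over a set of divisors is the smallest or the largest member of the set.
\item The exact risk $\Risk_k$ is strictly decreasing in $k$ if $t\ge4d/n$, and strictly increasing if $t\le-4d/n$. In either case its minimizer over any set of divisors is an endpoint.
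\end{enumerate}
\end{theorem}

\begin{corollary}[Phase boundary]\label{cor:boundary}
For constrained least squares, $k=d$ is the unique optimum if $n+4d/n\le\nstar+d+1$, and $k=1$ is the unique optimum if $n-4d/n\ge\nstar+d+1$. For given $(d,\varepsilon,\sigma)$, this decides every $n\ge8d$ except possibly the integer nearest to $\nstar+d+1$.
\end{corollary}

We add two comments on \eqref{eq:first}. First, the formula in the original theorem has $d^2u(1-u)$ in place of the bracket. A closing note in that paper revises $d^2$ to $d+1$, which is right for odd $k$ and misses the term $-u^2$ for even $k$. Our proof of the endpoint claim in (a) covers all three formulas. Second, the remainder cannot be ignored near the boundary. There $\sigma^2\approx\tau^2n$, so the discarded term $\sigma^2dm^2/n^2$ cancels the leading curvature $-\tau^2dm^2/n$ of \eqref{eq:first}. The comparison is then decided by $\eta$, which favours the interior of the lattice.

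\begin{proposition}[The window is necessary]\label{prop:window}
Let $d\ge6$ be composite and $n\ge d+2$. For all $t$ in an open interval around $0$, every divisor $k$ with $3\le k<d$ satisfies
\[
\Risk_k<\min\{\Risk_1,\Risk_d\}.
\]
Hence neither endpoint is optimal on a nonempty open set of $(\varepsilon,\sigma)$. If $3\mid d$ and $d\ge12$, then $k=3$ beats both endpoints whenever $4\le(n+1)t<d/3+1$, so the order $d/n$ in Theorem~\ref{thm:con}(b) cannot be improved in general. If $d$ is prime or $d=4$, every minimizer is an endpoint.
\end{proposition}

\section{Examples}

We evaluate the formulas at $d=12$ and $\sigma=0.5$, the values used by \citet{mohammad2026}. No new simulations are involved.

\subsection{An intermediate subgroup wins}

Take $\varepsilon=0.2$, so that $\tau^2=1/3300$ and $\nstar=825$. The sample size $n=838$ exceeds $d^2+2$ and differs from $\nstar$, so it meets the hypotheses of the original theorem. Here $t=0$, and \eqref{eq:risk} gives $\Risk_k=(144-b_k)/3300$ with $b_k$ as in Table~\ref{tab:example}. The unique optimum is $k=3$. Its advantage over $k=12$ is about three parts in a million, far too small to appear in a $40$-seed experiment. The projected estimator has risk $144/3300$ for every $k$, which confirms that the two estimators differ.

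\begin{table}[ht]
\centering
\caption{Gain $b_k$ over the dense layer, in units of $\tau^2$ ($d=12$, $\sigma=0.5$, $\varepsilon=0.2$, $n=838$).}
\label{tab:example}
\begin{tabular}{lcccccc}
\toprule
$k$ & 1 & 2 & 3 & 4 & 6 & 12\\
\midrule
$(n+1)(n-m)\,b_k$ (exact) & 0 & 0 & 320 & 144 & 96 & 40\\
$10^4\,b_k$ (rounded) & 0 & 0 & \textbf{4.57} & 2.06 & 1.37 & 0.57\\
\bottomrule
\end{tabular}
\end{table}

\subsection{The boundary moves by $d+1$}

The shift matters most when $\nstar$ is small. At their three largest defects, $\varepsilon=0.40,0.57,0.80$, \citet{mohammad2026} report crossovers at $224,118,70$, against $\nstar\approx206,102,52$. Corollary~\ref{cor:boundary} gives about $219,115,65$. Their runs fix $R$ and report medians on a grid, so this comparison is only indicative.

\section{Related work}

\paragraph{Exact and approximate equivariance.} The model, the all-or-nothing phenomenon and the scale $\nstar$ are due to \citet{mohammad2026}, as is the use of concavity in Theorem~\ref{thm:con}(a). \citet{elesedy2021} study projected least squares for an exactly equivariant target and show that each removed dimension saves $\sigma^2/(n-d-1)$. Theorem~\ref{thm:proj} is their calculation with an isotropic defect added. \citet{petrache2023} bound the trade-off under approximate equivariance in a much more general setting.

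\paragraph{Regression with omitted variables.} Treating omitted Gaussian regressors as extra noise goes back at least to \citet{breiman1983}. \citet[Corollary~1]{belkin2020} average the resulting risk over a random set of features. Below the interpolation threshold their formula is fractional linear, hence monotone, in the number of features. Each real frequency in \eqref{eq:risk} is a regression of this type. What we add is the complex frequencies, where one omitted regressor is the conjugate of the included one. This dependence produces $\eta$, and with it the counterexamples.

\paragraph{Fourier blocks and Gaussian integrals.} The diagonalization of block-circulant matrices is classical \citep{davis1979}. Moments of Gaussian and Wishart pseudoinverses have been computed from invariance by \citet{cook2011} and \citet{collins2012}. The one such moment we need is derived directly, by the same kind of argument.

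\section{Limitations}

(i) All risks are averaged over the defect direction, and we make no claim for an individual $R$. (ii) The exact constants rely on isotropic Gaussian inputs and on $n\ge d+2$; we do not treat smaller samples or regularized fits. (iii) Theorem~\ref{thm:proj} uses no group structure, but Proposition~\ref{prop:risk} is proved only for the cyclic family. (iv) The constant $4$ in the window is not optimized. Inside the window, \eqref{eq:risk} still determines the optimum.

\section{Conclusion}

The lattice collapses because a generic defect makes all optional directions equally valuable, while isotropic data make them equally expensive. For projected least squares this observation is the whole proof. For constrained least squares the conclusion survives outside a short window around $\nstar+d+1$, within which conjugate frequencies can make an intermediate subgroup strictly best.

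\section*{Impact Statement}
This is a theoretical note. It simplifies and corrects the justification of a rule for choosing an architecture in an idealized linear model.

\appendix
\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Theorem~\ref{thm:proj}]
We have $\hat W_1=\Wstar+\sigma\Xi X^+$. Expand the error $\Pi_\V\hat W_1-\Wstar$ in an orthonormal basis with $p$ elements in $\V$ and $d^2-p$ in $\V^\perp$. Along a basis element $A\in\V$ its coordinate is $\sigma\langle A,\Xi X^+\rangle$, with mean square $\sigma^2\,\E\tr\bigl(A(XX^\top)^{-1}A^\top\bigr)=\sigma^2/(n-d-1)$ by \eqref{eq:wishart}. Along a basis element $A\in\V^\perp\subseteq\V_d^\perp$ its coordinate is $-\langle A,\Wstar\rangle$, with mean square $\tau^2$ by \eqref{eq:iso}. The sum is \eqref{eq:proj}, which is affine in $p$ with slope $\tau^2t/(n-d-1)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:risk}]
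Given $X$, the error $\hat W_k-\Wstar$ is linear in $(\Wstar,\Xi)$, and it is unchanged if an element of $\V_d$ is added to $\Wstar$. So the risk depends on the law of $\Wstar$ only through \eqref{eq:iso}, and we may take $\Wstar$ to have independent $\mathcal N(0,\tau^2)$ entries. We may also minimize over complex matrices commuting with $S^m$, because $\norm{Y-(A+iB)X}^2=\norm{Y-AX}^2+\norm{BX}^2$ for real $A,B$.

\emph{Fourier blocks.} Cut $X$ into $k$ consecutive blocks $X^{(0)},\dots,X^{(k-1)}$ of $m$ rows, and put
\[
X_j=k^{-1/2}\sum_{a=0}^{k-1}e^{2\pi i ja/k}X^{(a)},\qquad j\in\mathbb Z_k .
\]
The block $X_j$ is a standard real Gaussian matrix for the $r$ indices with $j=-j$, and a standard complex one otherwise. We have $X_{-j}=\overline{X_j}$, and $X_l$ is independent of $X_j$ for $l\ne\pm j$. Write $Y_j$, $\Xi_j$ and $\Wstar_{jl}$ for the blocks in the same unitary basis. The shift $S^m$ multiplies block $j$ by $e^{2\pi ij/k}$, so the matrices commuting with it are the block-diagonal ones. The $j$th diagonal block of $\hat W_k$ is therefore $Y_jX_j^+$. Block row $j$ of the error consists of $-\Wstar_{jl}$ for $l\neq j$ and, on the diagonal,
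\[
\sigma\,\Xi_jX_j^++\sum_{l\ne j}\Wstar_{jl}\,X_lX_j^+ .
\]
The entries of $\Wstar/\tau$ and $\Xi$ remain orthonormal in $L^2$ after a unitary change of basis, and they are independent of $X$. So block row $j$ contributes
\begin{equation}\label{eq:row}
m(d-m)+m\Bigl(\nstar\,\E\norm{X_j^+}^2+\sum_{l\ne j}\E\norm{X_lX_j^+}^2\Bigr)
\end{equation}
to $\Risk_k/\tau^2$. By \eqref{eq:wishart}, $\E\norm{X_j^+}^2$ is $m/(n-m-1)$ for a real block and $m/(n-m)$ for a complex one. For $l\ne\pm j$, independence gives $\E\norm{X_lX_j^+}^2=m\,\E\norm{X_j^+}^2$.

\emph{The conjugate term.} It remains to treat $l=-j\ne j$. Put $Z=X_j$, $B=Z^*Z$ and $C=Z^+(Z^+)^*$, so that $\norm{\overline ZZ^+}^2=\sum_{a,b}B_{ab}C_{ab}$ and $\tr BC=m$. The product $\tr B\,\tr C$ is invariant under scaling $Z$, so it is independent of $\tr B\sim\mathrm{Gamma}(mn,1)$. Since $\E(1/\tr B)=1/(mn-1)$,
\[
\E[\tr B\,\tr C]=(mn-1)\,\E\tr C=\frac{(mn-1)m}{n-m}.
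\]
In particular every $B_{ab}C_{ab}$ is integrable. The law of $(B,C)$ is invariant under simultaneous unitary conjugation. Multiplying column $a$ of $Z$ by $i$ negates $B_{ab}C_{ab}$ for $b\ne a$, so $\E\norm{\overline ZZ^+}^2=n\,\E B_{11}C_{11}$. Now take an independent standard Gaussian vector $g\in\mathbb C^n$ and compute $\E[(g^*Bg)(g^*Cg)]$ in two ways. Conditioning on $g$ gives $\E|g|^4\cdot\E B_{11}C_{11}=n(n+1)\,\E B_{11}C_{11}$. Conditioning on $Z$ gives $\E[\tr B\,\tr C+\tr BC]$, by the Gaussian fourth-moment formula. Hence
\[
\E\norm{\overline ZZ^+}^2=\frac1{n+1}\Bigl(\frac{(mn-1)m}{n-m}+m\Bigr)=(m+1-\eta)\,\frac{m}{n-m}.
\]

\emph{Summation.} For a real and a complex block respectively, \eqref{eq:row} now equals
\begin{align*}
m(d-m)+m^2\,\frac{\nstar+d-m}{n-m-1}&=md+m^2\,\frac{t}{n-m-1},\\
m(d-m)+m^2\,\frac{\nstar+d-m+1-\eta}{n-m}&=md+m^2\,\frac{t-\eta}{n-m}.
\end{align*}
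Adding $r$ copies of the first line and $k-r$ copies of the second gives \eqref{eq:risk}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:con} and Corollary~\ref{cor:boundary}]
(a) Since $\eta=O(1/n)$, the left sides of the last display sum to
\[
\Risk_k/\tau^2=d(d-m)+\frac{dm\,\nstar+dm(d-m)+(k-r)m^2}{n}+O(n^{-2}),
\]
which is \eqref{eq:first} with $m=du$. Let $u_-<u<u_+$ be reciprocals of three divisors. All are multiples of $1/d$, so $u-u_-\ge1/d$, and also $u_+-u\ge\frac1{k-1}-\frac1k>u^2$. For any $c\ge d$, the function $c\,u(1-u)$ thus lies above its chord over $[u_-,u_+]$ by $c(u-u_-)(u_+-u)>u^2$. The parity term in \eqref{eq:first} is at least $-u^2$ at $u$ and at most $0$ at $u_\pm$. So the value of $\Risk^{(1)}$ at $u$ lies strictly above the chord, and exceeds its value at $u_-$ or at $u_+$.

(b) Write \eqref{eq:risk} as $\Risk_k/\tau^2=d^2+t\,w_kg_k$, where
\[
w_k=\frac{d^2}{k}\Bigl(\frac{r}{n-m-1}+\frac{k-r}{n-m}\Bigr),\qquad g_k=\frac{1-\theta_k/t}{k},
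\]
and $\theta_k$ is the weighted average of $r$ zeros, each of weight $1/(n-m-1)$, and $k-r$ copies of $\eta$, each of weight $1/(n-m)$. Since $d^2/(n-m)\le w_k\le d^2/(n-m-1)$ and the integer $m$ decreases with $k$, the positive factor $w_k$ is nonincreasing in $k$. Since $r\geq1$ and $\eta<4m/n$,
\[
0\le\theta_k\le\frac{k-1}{k}\,\eta\le\frac{4d}{n}\cdot\frac{k-1}{k^2}<\frac{|t|}{k+1}.
\]
So $g_1=1$, and for $k\ge2$ we have $g_k\in(\frac1{k+1},\frac1k]$ if $t>0$ and $g_k\in[\frac1k,\frac1{k-1})$ if $t<0$. In both cases $g_k$ is positive and strictly decreasing, and so is $w_kg_k$. This proves (b). The corollary restates (b) and uses $4d/n\le1/2$ for $n\ge8d$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:window}]
At $t=0$, formula \eqref{eq:risk} reads $\Risk_k=\tau^2(d^2-b_k)$ with
\[
b_k=\frac{2(k-r)m^2(m+1)}{(n+1)(n-m)} .
\]
Thus $b_1=0$ and $b_d<4d/(n^2-1)$. If $3\le k<d$, then $(k-r)m\ge d/2$ and $m(m+1)\ge6$, so $b_k\ge6d/(n^2-1)$. Such a divisor exists for every composite $d\ge6$. By continuity the strict inequalities persist for $t$ near $0$, that is, for $\sigma^2d(d-1)/\varepsilon^2$ near $n-d-1>0$. This is a nonempty open condition on $(\varepsilon,\sigma)$.

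Next put $f_k=\Risk_k/\tau^2-d^2$, and suppose $3\mid d$ and $4\le(n+1)t<d/3+1$. The lower bound on $t$ gives $f_1,f_d\ge0$. For $k=3$ the upper bound says $2t<\eta$, and $n-m\le2(n-m-1)$ then gives $f_3\le m^2(4t-2\eta)/(n-m)<0$.

Finally, a prime has no intermediate divisor. For $d=4$,
\[
f_1=\frac{16t}{n-5},\qquad f_2=\frac{8t}{n-3},\qquad f_4<\frac{2t}{n-2}+\frac{2t}{n-1},
\]
so $f_1<f_2$ if $t<0$, and $f_4<f_2$ if $t\ge0$.
\end{proof}

\end{document}
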